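# α-Stable Random Projections Are Nearly Optimal for Every Even Additive Statistic of Degree α < 2

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random projections with independent $\alpha$-stable entries are the standard tool for estimating an $l_\alpha$ norm from few measurements. This paper shows that they are nearly optimal for a much larger class of problems. Let $0<\alpha<2$, and let the entries $x_j$ of a signal lie in a finite-dimensional normed space $V$. Let $g$ be a Borel function on $V$ that is even, homogeneous of degree $\alpha$ and bounded on the unit ball. Suppose that some linear sketch with $M\ge3$ measurements estimates $\sum_j g(x_j)$ within $\epsilon\sum_j|x_j|^\alpha$, with probability $2/3$, for signals of every length. Then $\lceil M\log M\rceil$ independent $\alpha$-stable projections, each a vector in $V$, do the same, with $\epsilon$ multiplied by a constant that depends only on $\alpha$ and $V$. The smallest possible error is determined, up to a factor $O(\sqrt{\log M})$, by the modulus of continuity of $g$. For every fixed norm on $V$, the mixed norm of the signal is estimated within a factor $1\pm\epsilon$ from $O(\epsilon^{-2})$ projections, which is optimal. The main tool is an exactly unbiased estimator built from moments of the critical order $\alpha$.

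*Index Terms*— $\alpha$-Stable Random Projections, Linear Sketches, Mixed Norms, Moment Estimators, Restricted Isometry Property

## 1. INTRODUCTION

A linear sketch replaces a long signal by a few random linear measurements, from which some quantity is later estimated. Indyk [1] showed that matrices with independent $\alpha$-stable entries serve this purpose for the $l_\alpha$ norm. Several estimators for the Cauchy case are compared in [2]. For relative error $\epsilon$, the cost $\epsilon^{-2}$ is known to be of the right order [3].

Otero and Arce [4] studied the empirical moment of order $p<\alpha/2$, and stated a restricted isometry property (RIP) for it when $1\le\alpha\le2$. The range $\alpha<1$ was left open and is taken up in [5]. For $\alpha<2$, the number of rows stated in [4] is too small. The largest entry of an $M\times N$ stable matrix has order $(MN)^{1/\alpha}$, so the upper RIP inequality fails on a coordinate vector unless $M\gtrsim N^{p/(\alpha-p)}$. Two broader questions lie behind that work. What information do stable projections preserve, and could another matrix preserve more?

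These questions become much richer when several signals are projected with the same matrix, so that each entry $x_j$ is a vector. One may then ask for a mixed norm, a sum of coordinatewise maxima, a hybrid moment or the affinity between two histograms. Each has the form $\sum_j g(x_j)$ with $g$ homogeneous.

The classical estimators apply when $g(u)=\int|\langle u,\theta\rangle|^\alpha\,d\mu(\theta)$ for a positive measure $\mu$. Ganguly, Bansal and Dube [6] use examples of this kind. Pettie and Wang [7] treat general Lévy exponents and differences of them. For $\alpha=1$, the maximum norm on $\mathbb R^3$ already has no such measure $\mu$. General mixed norms have instead been handled by sampling and hashing [8, 9, 10]. The closest result is the precision sampling method of Andoni, Krauthgamer and Onak [10]. Its size grows with $\log N$, and its dependence on the accuracy is $\epsilon^{-2-\alpha}$ even for scalar signals.

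There are also general results on what can be sketched. Guha, Indyk and McGregor [11] found a shift-invariance obstruction for decomposable distances. The zero-one laws of [12, 13] concern functions of one variable and separate small space from large space. Andoni, Krauthgamer and Razenshteyn [14] showed that a norm with a constant-size, constant-factor sketch embeds in $l_p$ for $p<1$, so that stable projections estimate it within a constant factor. These results do not give the trade-off between size and accuracy for a given statistic.

This paper finds that trade-off, up to a logarithmic factor, for every even additive statistic of degree $\alpha<2$. The error is measured against $\sum_j|x_j|^\alpha$. One matrix of independent stable entries, chosen without knowledge of $g$, competes with the best sketch designed for $g$. For mixed norms the logarithmic factor disappears. To our knowledge, this is the first bound of order $\epsilon^{-2}$, independent of $N$, for an arbitrary fixed inner norm.

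## 2. $\alpha$-STABLE PROJECTIONS OF VECTOR-VALUED SIGNALS

Throughout, $0<\alpha<2$. The letters $c$ and $C$ denote positive absolute constants, and subscripts show any dependence on parameters. A standard symmetric $\alpha$-stable ($S\alpha S$) variable $X$ has characteristic function $e^{-|t|^\alpha}$. Its tail satisfies [15]

$$
\lim_{t\to\infty}t^\alpha\,\mathbb P(|X|>t)=c_\alpha,\qquad c_\alpha=\frac2\pi\,\Gamma(\alpha)\sin\frac{\pi\alpha}{2}. \tag{1}
$$

Let $(V,|\cdot|)$ be a nonzero finite-dimensional real normed space. A *signal* is a sequence $x\in V^N$, and its mixed norm is given by $\|x\|_\alpha^\alpha=\sum_j|x_j|^\alpha$. Let $\Phi$ be an $n\times N$ matrix of independent standard $S\alpha S$ variables. The *stable projections* of $x$ are

$$
y_i=\sum_{j=1}^N\Phi_{ij}x_j\in V,\qquad 1\le i\le n .
$$

They are independent, and a sum of $\ell$ of them has the law of $\ell^{1/\alpha}y_1$.

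Let $K$ be the least constant $K\ge1$ such that

$$
\mathbb P(|y_1|>t)\le K\,\|x\|_\alpha^\alpha\,t^{-\alpha}\qquad\text{for all }N,\ x\in V^N,\ t>0. \tag{2}
$$

Appendix A shows that $K$ is finite. It is bounded in terms of $\alpha$ alone when $V$ is Euclidean, and for every $V$ when $\alpha<1$.

A *statistic of degree $\alpha$* is a sum

$$
G(x)=\sum_{j=1}^Ng(x_j),
$$

where $g:V\to\mathbb R$ is Borel, bounded on the unit ball, and satisfies $g(tu)=|t|^\alpha g(u)$ for all real $t$. The modulus of continuity of $g$ is

$$
\omega(t)=\sup\{|g(u)-g(v)|:\ |u|\le1,\ |v|\le1,\ |u-v|\le t\}.
$$

For $0<s\le\min(1,\alpha)$, let $[g]_s$ be the least $H\in[0,\infty]$ such that

$$
|g(u)-g(v)|\le H\,|u-v|^s\max(|u|,|v|)^{\alpha-s}\qquad\text{for all }u,v\in V. \tag{3}
$$

By homogeneity, $[g]_s$ is finite exactly when $\omega(t)=O(t^s)$.

In general $g(y_1)$ has no expectation, because the moment of order $\alpha$ diverges. The divergence cancels in the third difference

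$$
D_g(u,v,w)=g(u)+g(v)+g(w)-g(u+v)-g(u+w)-g(v+w)+g(u+v+w).
$$

When $g$ is a norm, this is the expression in Hlawka's inequality. We shall prove that if $[g]_s<\infty$ for some $s$, then

$$
\mathbb E\,D_g(y_1,y_2,y_3)=b_\alpha\,G(x),\qquad b_\alpha=c_\alpha\log\frac{64}{27}. \tag{4}
$$

With $m=\lfloor n/3\rfloor$, this gives the unbiased estimator

$$
\widehat G_g=\frac1{b_\alpha m}\sum_{i=1}^mD_g(y_{3i-2},y_{3i-1},y_{3i}). \tag{5}
$$

It uses the projections only, and does not need the matrix $\Phi$.

## 3. NEAR-OPTIMALITY OF $\alpha$-STABLE RANDOM MATRICES

We first describe the competing sketches. A linear map $A$ on $V^N$ has *width at most $M$* if, for each $w\in V$, it has rank at most $M$ on the signals of the form $(\xi_1w,\dots,\xi_Nw)$ with $\xi\in\mathbb R^N$. This covers any $M$ real linear measurements of $x$. It also covers any $M$ projections $\sum_j\phi_{ij}x_j$, which occupy $M\dim V$ real numbers.

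A *sketch of width $M$* consists, for each $N$, of a random map $A$ of width at most $M$ and a possibly randomized estimator $\Delta(A,Ax)$. It has *error $\epsilon$* if

$$
\mathbb P\big(|\Delta(A,Ax)-G(x)|\le\epsilon\,\|x\|_\alpha^\alpha\big)\ge\frac23\qquad\text{for all }N\text{ and }x\in V^N .
$$

Let $e_g(M)$ be the infimum of the errors of all sketches of width $M$, and put

$$
\rho_g(M)=\sup_{M^{-1/\alpha}\le t\le1}\frac{\omega(t)}{\sqrt{Mt^\alpha}} .
$$

**Theorem 1.** *Let $0<\alpha<2$, let $G$ be a statistic of degree $\alpha$, and let $M\ge3$. Then*

$$
c\,\rho_g(M)\le e_g(M)\le C_\alpha K\sqrt{\log M}\;\rho_g(M), \tag{6}
$$

*and the upper bound is achieved by $M$ stable projections. Moreover, $\lceil M\log M\rceil$ stable projections achieve error $C_\alpha K\,e_g(M)$.*

No logarithm is lost in the following classification.

**Theorem 2.** *Let $0<\alpha<2$ and let $G$ be a statistic of degree $\alpha$.*

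*(a) $e_g(M)\to0$ as $M\to\infty$ if and only if $g$ is continuous.*

*(b) Let $0<s<\alpha/2$. Then $e_g(M)=O(M^{-s/\alpha})$ if and only if $[g]_s<\infty$.*

*(c) If $\alpha/2<s\le\min(1,\alpha)$ and $M\ge3$, then*

$$
c\,\omega(1)\,M^{-1/2}\le e_g(M)\le C_{\alpha,s}K\,[g]_s\,M^{-1/2}.
$$

*(d) Let $g\ge0$. The following are equivalent.*

- *For every $\epsilon>0$, some sketch of finite width estimates $G(x)$ within $\epsilon\,G(x)$ with probability at least $2/3$, for all $N$ and $x$.*
- *The function $g$ is continuous, its zero set $W$ is a subspace, and $g(u+w)=g(u)$ for all $u\in V$ and $w\in W$.*

*In each part, the positive statement is achieved by stable projections.*

The function $g(u)=|u|^\alpha$ has $[g]_s\le2$ for $s=\min(1,\alpha)>\alpha/2$. By (c), $C_\alpha K^2\epsilon^{-2}$ stable projections estimate $\|x\|_\alpha^\alpha$ within a factor $1\pm\epsilon$, and width of order $\epsilon^{-2}$ is necessary. Rougher statistics cost more. The hybrid moment $g(u_1,u_2)=|u_1|^{\alpha-s}|u_2|^s$ with $0<s<\alpha/2$ has $\omega(t)\asymp t^s$, so the optimal width for error $\epsilon$ has order $\epsilon^{-\alpha/s}$.

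Five lemmas precede the proofs of the theorems. The first bounds the tail of the third difference, the second computes its mean, and the third bounds the error of (5). The fourth approximates an arbitrary $g$ by a Hölder function. The fifth shows that every sketch, however it is designed, forces regularity on $g$.

**Lemma 1.** *Let $\|x\|_\alpha=1$ and $0<s\le\min(1,\alpha)$. Put $\gamma=\min(s/\alpha,3/5)$ and $r=1/(1-\gamma)$. There is a random variable $U\ge0$ with*

$$
\mathbb P(U>t)\le12\,t^{-r}\qquad(t>0)
$$

*such that $|D_f(y_1,y_2,y_3)|\le36HKU$ for every function $f$ that vanishes at $0$ and satisfies (3) with constant $H$. The function $f$ need not be homogeneous.*

**Proof:** The expression $D_f(u,v,w)$ is symmetric, so assume that $w$ has the smallest norm. Let $R$ be the largest of the three norms. Write

$$
D_f=[f(w)-f(0)]-[f(u+w)-f(u)]-[f(v+w)-f(v)]+[f(u+v+w)-f(u+v)].
$$

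Applying (3) to each bracket gives

$$
|D_f|\le4H|w|^s(3R)^{\alpha-s}\le36H\,|w|^{\alpha\gamma}R^{\alpha(1-\gamma)}.
$$

Set $Z_i=|y_i|^\alpha/K$ and $U=(\min_{i\le3}Z_i)^\gamma(\max_{i\le3}Z_i)^{1-\gamma}$. The bound on $D_f$ follows.

By (2), $\mathbb P(Z_i>t)\le1/t$. Since $U^r=(\max_iZ_i)(\min_iZ_i)^{r-1}$, independence gives

$$
\mathbb P(U>t)\le3\,\mathbb P\big(Z_1\min(Z_2,Z_3)^{r-1}>t^r\big)\le3t^{-r}\,\mathbb E\min(Z_2,Z_3)^{r-1}.
$$

Here $0<r-1\le3/2$ and $\mathbb P(\min(Z_2,Z_3)>t)\le t^{-2}$. The last expectation is therefore at most $1+\int_1^\infty t^{-4/3}dt=4$. ∎

**Lemma 2.** *If $[g]_s<\infty$ for some $s$, then (4) holds.*

**Proof:** We may assume $\|x\|_\alpha=1$. We begin with a standard consequence of (1). If $f$ is even and continuous, with compact support not containing $0$, then

$$
\lim_{\lambda\to\infty}\lambda^\alpha\,\mathbb Ef(y_1/\lambda)=\alpha c_\alpha\sum_j\int_0^\infty f(tx_j)\,\frac{dt}{t^{1+\alpha}}. \tag{7}
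$$

To see this, fix $\theta>0$ such that $f$ vanishes on the ball of radius $\theta\sum_j|x_j|$. Call $j$ large if $|\Phi_{1j}|>\theta\lambda$. If no index is large, then $f(y_1/\lambda)=0$. Two indices are large with probability $O(\lambda^{-2\alpha})$. A given $j$ is large with probability $O(\lambda^{-\alpha})$. The remainder $(y_1-\Phi_{1j}x_j)/\lambda$ is independent of $\Phi_{1j}$ and tends to zero. By uniform continuity,

$$
\mathbb Ef(y_1/\lambda)=\sum_j\mathbb Ef(\Phi_{1j}x_j/\lambda)+o(\lambda^{-\alpha}),
$$

and (7) follows from (1).

Next we truncate $g$. Let $\chi(t)=\min(1,\max(0,2-t))$, and define

$$
g_\lambda(u)=g(u)\,\chi(|u|/\lambda),\qquad\psi(\lambda)=\mathbb E\,g_\lambda(y_1).
$$

For $a>b\ge0$ we have $|\chi(a)-\chi(b)|\le4(a-b)/a\le4((a-b)/a)^s$. Also $|g(v)|\le[g]_s|v|^\alpha$. Hence $g_\lambda$ satisfies (3) with $H=5[g]_s$ for every $\lambda$. The variable $U$ in Lemma 1 is integrable, so dominated convergence gives $\mathbb ED_{g_\lambda}\to\mathbb ED_g$ as $\lambda\to\infty$.

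By stability and homogeneity, $\mathbb E\,g_\lambda(y_1+\dots+y_\ell)=\ell\,\psi(\ell^{-1/\alpha}\lambda)$. Therefore

$$
\begin{aligned}
\mathbb ED_{g_\lambda}&=3\psi(\lambda)-6\psi(2^{-1/\alpha}\lambda)+3\psi(3^{-1/\alpha}\lambda)\\
&=6\big[\psi(\lambda)-\psi(2^{-1/\alpha}\lambda)\big]-3\big[\psi(\lambda)-\psi(3^{-1/\alpha}\lambda)\big].
\end{aligned} \tag{8}
$$

For $\ell=2,3$, the corresponding bracket equals $\lambda^\alpha\,\mathbb Ef_\ell(y_1/\lambda)$, where

$$
f_\ell(u)=g(u)\big[\chi(|u|)-\chi(\ell^{1/\alpha}|u|)\big].
$$

By (7) and Frullani's integral, this bracket tends to

$$
\alpha c_\alpha\sum_jg(x_j)\int_0^\infty\big[\chi(t)-\chi(\ell^{1/\alpha}t)\big]\frac{dt}t=c_\alpha G(x)\log\ell .
$$

Substituting in (8) gives $\mathbb ED_g=c_\alpha(6\log2-3\log3)\,G(x)=b_\alpha G(x)$. ∎

**Lemma 3.** *If $[g]_s<\infty$ and $m\ge1$, then with probability at least $15/16$,*

$$
|\widehat G_g-G(x)|\le C_{\alpha,s}K\,[g]_s\,\|x\|_\alpha^\alpha\cdot
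\begin{cases}
m^{-s/\alpha},&s<\alpha/2,\\
\sqrt{\log(2m)/m},&s=\alpha/2,\\
m^{-1/2},&s>\alpha/2.
\end{cases}
$$

**Proof:** Normalize so that $\|x\|_\alpha=[g]_s=1$. Let $T_i$ be the $i$th third difference in (5), divided by $36K$. The $T_i$ are independent. They have mean $b_\alpha G(x)/(36K)$ by Lemma 2, and $\mathbb P(|T_i|>t)\le12t^{-r}$ by Lemma 1.

Put $\lambda=(384m)^{1/r}$ and $T_i'=T_i\mathbf 1_{\{|T_i|\le\lambda\}}$. With probability at least $31/32$, $T_i'=T_i$ for all $i$. Moreover,

$$
|\mathbb ET_i-\mathbb ET_i'|\le\frac{12r}{r-1}\lambda^{1-r}\le C_r\,m^{-\gamma},\qquad
\mathbb E\,T_i'^2\le1+24\int_1^\lambda t^{1-r}dt .
$$

The three cases of the lemma are $r<2$, $r=2$ and $r>2$. In these cases the variance of $m^{-1}\sum_iT_i'$ is at most $C_rm^{-2\gamma}$, $C\log(2m)/m$ and $C_r/m$, respectively. Chebyshev's inequality, with failure probability $1/32$, completes the proof. ∎

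The next lemma uses McShane's extension formula [16].

**Lemma 4.** *Let $\rho=\rho_g(M)$. There is an even function $h$, homogeneous of degree $\alpha$, such that*

$$
|g(u)-h(u)|\le\rho\,|u|^\alpha\quad\text{for all }u\in V,\qquad[h]_{\alpha/2}\le6\rho\sqrt M .
$$

**Proof:** Put $s=\alpha/2$ and $H=2\rho\sqrt M$. On the unit ball, $|g|\le\omega(1)\le H/2$. For unit vectors $u,v$ we have

$$
|g(u)-g(v)|\le\rho+H|u-v|^s. \tag{9}
$$

Indeed, if $|u-v|\le M^{-1/\alpha}$, the left side is at most $\omega(M^{-1/\alpha})\le\rho$. If $M^{-1/\alpha}\le|u-v|\le1$, it is at most $\rho\sqrt M\,|u-v|^s$. If $|u-v|\ge1$, it is at most $H$.

On the unit sphere define

$$
h(u)=\inf_{|v|=1}\big[g(v)+H|u-v|^s\big].
$$

This function is even and $|h|\le H/2$. By (9), $g-\rho\le h\le g$. Since $s<1$, we also have $|h(u)-h(v)|\le H|u-v|^s$ on the sphere.

Extend $h$ homogeneously. It suffices to check (3) when $|v|\le|u|=1$, and the case $v=0$ is clear. Otherwise let $\hat v=v/|v|$. Then $|u-\hat v|\le2|u-v|$ and $1-|v|^\alpha\le2(1-|v|)\le2|u-v|^s$. Hence

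$$
|h(u)-h(v)|\le H|u-\hat v|^s+\tfrac H2(1-|v|^\alpha)\le3H|u-v|^s. \qquad∎
$$

The lower bound combines two known devices. One is the inner product of random signs from the gap-Hamming problem [17]. The other is Gaussian noise, which limits what a real measurement can reveal [18].

**Lemma 5.** *Let $q\ge0$ be a Borel function with $q(tu)=|t|^\alpha q(u)$ for all real $t$. Suppose that a sketch of width $M\ge1$ estimates $G(x)$ within $\sum_jq(x_j)$ with probability at least $2/3$, for all $N$ and $x$. Then for all $u,v\in V$ and all integers $k\ge1$,*

$$
|g(u)-g(v)|\le C\left(\sqrt k\,\big(q(u)+q(v)\big)+\frac M{\sqrt k}\,q(u-v)\right). \tag{10}
$$

**Proof:** Take the median of $L$ independent copies of the sketch, where $L$ is an absolute constant. This gives a sketch of width $LM$ that fails with probability at most $10^{-3}$. We write $A$ for its linear map together with all its internal randomness.

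*The random signal.* Let $N=k+8LM$, and let $S$ be a uniformly random set of $k$ indices. For $j\in S$, let $\sigma_j$ and $\xi_j$ be random signs. For $j\notin S$, let $\sigma_j=0$ and let $\xi_j$ be standard Gaussian. These variables are independent given $S$, and all choices are independent of $A$. Put

$$
w=\frac{u-v}2,\qquad x_j=\sigma_j\,\frac{u+v}2+\xi_jw .
$$

For $j\in S$, the entry $x_j$ is $\pm u$ if $\sigma_j=\xi_j$, and $\pm v$ otherwise. Since $g$ is even,

$$
G(x)=k\,\frac{g(u)+g(v)}2+\frac{g(u)-g(v)}2\sum_{j\in S}\sigma_j\xi_j+g(w)\sum_{j\notin S}|\xi_j|^\alpha . \tag{11}
$$

Since $\mathbb E|\xi_j|^\alpha\le1$, we also have

$$
\mathbb E\sum_jq(x_j)\le B,\qquad B=k\big(q(u)+q(v)\big)+8LM\,q(u-v).
$$

*A second signal with the same sketch.* Let $a_j$ be the image under $A$ of the signal with $w$ in position $j$ and zeros elsewhere. These vectors span a space of dimension at most $LM$. Put $z=\sum_j\xi_ja_j$. Using fresh randomness, draw $\xi'$ from the conditional law of $\xi$ given $(A,S,z)$. Define $x'$ from $\sigma$ and $\xi'$ as above.

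Then $(A,x')$ has the law of $(A,x)$, and $Ax'=Ax$ almost surely. The two signals therefore receive the same estimate. By the guarantee of the sketch and Markov's inequality,

$$
\mathbb P\big(|G(x)-G(x')|>2000B\big)\le3\cdot10^{-3}. \tag{12}
$$

*The signs often differ.* Let $j$ be a uniformly random element of $S$, and put $J=S^c\cup\{j\}$. Given $A$ and $J$, the index $j$ is uniform on $J$, and $|J|=8LM+1$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^J$ onto the orthogonal complement of the kernel of $\lambda\mapsto\sum_{i\in J}\lambda_ia_i$. Its trace is at most $LM$. Hence $\Pi_{jj}\le1/2$ with probability at least $3/4$. On that event, the identity $a_j=\sum_{i\in J}\Pi_{ij}a_i$ gives

$$
a_j=\sum_{i\notin S}\beta_ia_i,\qquad\beta_i=\frac{\Pi_{ij}}{1-\Pi_{jj}},\qquad\sum_{i\notin S}\beta_i^2=\frac{\Pi_{jj}}{1-\Pi_{jj}}\le1 .
$$

Fix such $A$, $S$ and $j$. Then $z$ is a function of the other signs $(\xi_i)_{i\in S\setminus\{j\}}$ and of the vector $(\xi_i+\beta_i\xi_j)_{i\notin S}$. Given $\xi_j=\pm1$, this vector is Gaussian with mean $\pm\beta$ and identity covariance. Any guess of $\xi_j$ from $z$ is therefore wrong with probability at least $\mathbb P(\mathcal N(0,1)>1)>1/7$. The sign $\xi_j'$ is such a guess. Consequently,

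$$
\mathbb P(\xi_j\ne\xi_j')\ge\frac3{28}>\frac1{10}. \tag{13}
$$

Let $Q$ be the number of $i\in S$ with $\xi_i\ne\xi_i'$. By (13), $\mathbb EQ\ge k/10$. Since $Q\le k$, it follows that $\mathbb P(Q\ge k/20)\ge1/20$.

*The statistics often differ.* Condition on $(A,S,\xi,\xi')$. The signs $(\sigma_i)_{i\in S}$ are still independent and uniform. By (11),

$$
G(x)-G(x')=\big(g(u)-g(v)\big)R+R_0,
$$

where $R$ is a sum of $Q$ independent signs and $R_0$ is fixed. We have $\mathbb ER^2=Q$ and $\mathbb ER^4\le3Q^2$. The Paley–Zygmund inequality gives $\mathbb P(|R|\ge\sqrt Q/2)\ge3/16$. By the symmetry of $R$, with at least half of this probability the two summands do not have opposite signs. Thus

$$
\mathbb P\left(|G(x)-G(x')|\ge\tfrac12|g(u)-g(v)|\sqrt{k/20}\right)\ge\frac1{20}\cdot\frac3{32}>3\cdot10^{-3}.
$$

Comparison with (12) gives $\tfrac12|g(u)-g(v)|\sqrt{k/20}\le2000B$, which is (10). ∎

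**Proof of Theorem 1.** Suppose that a sketch of width $M$ has error $\epsilon$. Let $M^{-1/\alpha}\le t\le1$, and let $u,v$ lie in the unit ball with $|u-v|\le t$. Apply Lemma 5 with $q=\epsilon|\cdot|^\alpha$ and $k=\lceil Mt^\alpha\rceil$. Since $Mt^\alpha\le k\le2Mt^\alpha$, we obtain

$$
|g(u)-g(v)|\le C\epsilon\sqrt{Mt^\alpha}.
$$

Taking the supremum over $u$, $v$ and $t$ proves the lower bound in (6).

For the upper bound, take $h$ from Lemma 4. Then

$$
\Big|G(x)-\sum_jh(x_j)\Big|\le\rho_g(M)\,\|x\|_\alpha^\alpha .
$$

Apply Lemma 3 to $h$ with $s=\alpha/2$. With $n\ge3$ stable projections, $\widehat G_h$ estimates $G$ with error

$$
\rho_g(M)\left(1+C_\alpha K\sqrt{\frac{M\log n}{n}}\right). \tag{14}
$$

The choice $n=M$ gives the upper bound in (6). For $n=\lceil M\log M\rceil$ we have $M\log n\le2n$, so (14) is at most $C_\alpha K\rho_g(M)$. By the lower bound, this is at most $C_\alpha K\,e_g(M)$ after a change of constant. ∎

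**Proof of Theorem 2.** The endpoints of the supremum defining $\rho_g$ give, by (6),

$$
e_g(M)\ge c\,\omega(M^{-1/\alpha}),\qquad e_g(M)\ge c\,\omega(1)\,M^{-1/2}. \tag{15}
$$

(a) If $e_g(M)\to0$, then (15) shows that $\omega(t)\to0$ as $t\to0$, so $g$ is continuous. Conversely, if $g$ is continuous, then $\omega(t)\to0$ by compactness. For every $t_0\in(0,1)$,

$$
\rho_g(M)\le\max\Big(\omega(t_0),\ \omega(1)\big/\sqrt{Mt_0^\alpha}\Big).
$$

Hence $\rho_g(M)\to0$, and (14) with $n\ge M\log M$ shows that the error of stable projections tends to zero.

(b) If $e_g(M)=O(M^{-s/\alpha})$, then (15) and the monotonicity of $\omega$ give $\omega(t)=O(t^s)$. The converse is Lemma 3.

(c) Combine (15) with Lemma 3.

(d) Assume that the sketches exist. Since $G(x)\le\omega(1)\|x\|_\alpha^\alpha$, part (a) shows that $g$ is continuous. Let $g(w)=0$. Apply Lemma 5 with $q=\epsilon g$ and $k=1$ to the pair $u+w$, $u$. It gives

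$$
|g(u+w)-g(u)|\le C\epsilon\,\big(g(u+w)+g(u)\big)\qquad\text{for every }\epsilon>0 .
$$

So $g(u+w)=g(u)$. In particular $W$ is closed under addition, and by homogeneity it is a subspace.

Conversely, assume the stated conditions. The case $W=V$ is trivial. Otherwise $g$ defines a continuous function on $V/W$ that is positive away from zero. By compactness, it is bounded below by a positive multiple of the $\alpha$th power of the quotient norm. Stable projections commute with the quotient map, so (a), applied in $V/W$, gives any required relative error. ∎

**Remark.** Lemma 5 also holds for any one-pass streaming algorithm with $M$ bits of memory and free random bits, when the signal arrives as additive updates. Take all the $\xi_j$ to be signs. Feed the updates $\xi_jw$ first, let $z$ be the memory state at that moment, and then feed the remaining updates. Given the random bits, $z$ carries on average at most $LM/N\le1/8$ of a bit about each $\xi_j$. Fano's inequality then gives (13), and the rest of the proof is unchanged. Thus the lower bound $c\,\rho_g(M)$ applies to these nonlinear algorithms as well.

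## 4. CONCLUSIONS

For $0<\alpha<2$, independent stable projections estimate every even additive statistic of degree $\alpha$ almost as well as any linear sketch designed for that statistic. Continuity decides whether the error can tend to zero at a cost independent of the signal length. The Hölder exponent $\alpha/2$ is the threshold for the cost $\epsilon^{-2}$, and every mixed norm lies above it. Appendix B derives a generalized RIP for these norms over the whole range of $\alpha$.

We have not determined whether the logarithm in Theorem 1 is needed for some $g$. The best leading constants also remain open, even for scalar signals.

## 5. APPENDIX A

We bound the constant $K$ by the usual truncation argument from the theory of stable type [19]. Let $1\le p\le2$ and $p>\alpha$. Suppose that $V$ has type $p$ with constant $T$. This means that, for independent random signs $\sigma_j$ and all $u_j\in V$,

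$$
\mathbb E\Big|\sum_j\sigma_ju_j\Big|^p\le T^p\sum_j|u_j|^p .
$$

Let $B_\alpha=\sup_{t>0}t^\alpha\,\mathbb P(|X|>t)$, which is finite by (1). Take $\|x\|_\alpha=1$ and $\lambda=t/T$.

With probability at least $1-B_\alpha\lambda^{-\alpha}$, no term $\Phi_{1j}x_j$ has norm above $\lambda$. The truncated terms are independent and symmetric, and

$$
\sum_j\mathbb E\,|\Phi_{1j}x_j|^p\,\mathbf 1_{\{|\Phi_{1j}x_j|\le\lambda\}}\le\frac{pB_\alpha}{p-\alpha}\,\lambda^{p-\alpha}.
$$

The type inequality and Markov's inequality give

$$
\mathbb P(|y_1|>t)\le B_\alpha\lambda^{-\alpha}\left(1+\frac p{p-\alpha}\right)\le\frac{4B_\alpha T^\alpha}{p-\alpha}\,t^{-\alpha}.
$$

Every normed space has type $1$ with $T=1$, which covers $\alpha<1$. Euclidean spaces have type $2$ with $T=1$. By John's theorem, every $V$ has type $2$ with $T\le\sqrt{\dim V}$. This proves the assertions made after (2).

## 6. APPENDIX B

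Split $3mL$ stable projections into $L$ groups of $m$ triples, with $L$ odd. Compute (5) with $g(u)=|u|^\alpha$ in each group, and let $F(\Phi x)$ be the median of the $L$ results. The function $F$ is homogeneous of degree $\alpha$. It takes the place of the fractional moment used in [4].

**Theorem 3.** *Let $0<\alpha<2$, $d=\dim V$, $1\le k\le N$ and $\delta,\eta\in(0,1)$. There are $m$ and $L$ with*

$$
3mL\le C_\alpha K^2\delta^{-2}\left(k\log\frac{eN}k+kd\log\frac{2Kk}\delta+\log\frac1\eta\right)
$$

*such that, with probability at least $1-\eta$, every $x\in V^N$ with at most $k$ nonzero entries satisfies*

$$
(1-\delta)\|x\|_\alpha^\alpha\le F(\Phi x)\le(1+\delta)\|x\|_\alpha^\alpha .
$$

**Proof:** Put $s=\min(1,\alpha)$, so that $[g]_s\le2$. Take $m=\lceil C_\alpha K^2\delta^{-2}\rceil$. By Lemma 3, for a fixed $x$ with $\|x\|_\alpha=1$, each group has error at most $\delta/2$ with probability at least $15/16$.

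Fix a support $S$ of size $k$. Call a group *bounded* if its $3mk$ matrix entries in the columns $S$ have modulus at most $R=(48Kmk)^{1/\alpha}$. By (2), a group is bounded with probability at least $15/16$.

Define $\zeta\in(0,1)$ by $14(3kR)^\alpha\zeta^s=\delta/2$. The signals supported on $S$ with $\|x\|_\alpha=1$ lie in the unit ball of the norm $\max_j|x_j|$. This is a norm even when $\alpha<1$. The volume bound therefore gives a $\zeta$-net of these signals, in that norm, with at most $(3/\zeta)^{kd}$ points.

If two such signals are within $\zeta$ of each other, then by (3) each third difference in a bounded group changes by at most $14(3kR)^\alpha\zeta^s=\delta/2$. Replace $\zeta$ by $\min(1,b_\alpha)^{1/s}\zeta$ to account for the normalization in (5). The estimate of a bounded group then changes by at most $\delta/2$, and $\log(3/\zeta)\le C_\alpha\log(2Kk/\delta)$.

For a fixed net point, each group is both bounded and accurate with probability at least $7/8$. By Hoeffding's inequality, more than half of the groups have both properties, except with probability $e^{-L/4}$. In that case $|F(\Phi x)-1|\le\delta$ for every unit signal on $S$ within $\zeta$ of the net point.

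A union bound over supports and net points bounds the failure probability by

$$
(eN/k)^k\,(3/\zeta)^{kd}\,e^{-L/4}.
$$

Take the least odd $L$ that makes this at most $\eta$. Homogeneity extends the conclusion to all signals with at most $k$ nonzero entries. ∎
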